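# How Many Trees Does a Clustering Forest Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best-scored clustering forest of Hang, Cai and Yang evaluates $m$ purely random density trees at the $n$ observations, keeps the observations with a high combined value, and links those that are close. We ask how large $m$ must be. In dimension $d\ge2$, the least number of trees that permits consistent clustering is $(1+\sqrt d)^2/2$, to within two. The upper bound comes from a unanimous vote. The lower bound holds for every tree size and every monotone combination that is at least the minimum. If the trees have $n^\xi$ splits with $0<\xi<1/2$, exactly $d+1$ trees are needed. For a vote with quorum $q>d$, the critical number of splits is $n^{(\sqrt2-1/\sqrt q)^2}$. The average, which the original method uses, is inconsistent for every fixed $m$.

## 1 Introduction

Density-based clustering identifies clusters with the connected components of a level set of the density (Hartigan, 1975). One can estimate the whole tree of these components (Chaudhuri and Dasgupta, 2010; Wang et al., 2019), or the first level at which it branches and the clusters born there. For the second task, Steinwart (2015) gave an algorithm that accepts any sufficiently accurate level set estimator. He analysed it with histograms, and Steinwart et al. (2017) did so with kernels.

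Hang, Cai and Yang (2019) supply this algorithm with the best-scored density forest of Hang and Wen (2019), an average of $m$ purely random trees in the sense of Breiman (2000). For computational reasons, they evaluate the forest only at the observations. In their bounds $m$ affects only the constants, so one tree appears to be enough. Their proof, however, requires all cells of a tree to be small simultaneously.

Much of the theory of purely random trees concerns integrated risk (Biau et al., 2008; Arlot and Genuer, 2014), which tolerates a few bad cells. Closer to our problem, Bettinger et al. (2026) show that uniform trees are not shape-regular and bound their pointwise error. Bladt and Lemvig (2026, Proposition 2.23) show that a centered tree can keep a cell uncut forever in any direction selected with probability below $1/2$. Wen et al. (2025) use pointwise medians of density forests against outliers. We know of no result on the number of trees required for clustering, where one wrongly accepted observation can form a cluster of its own.

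This paper makes two contributions. *(i)* We show that a vote among more than
$$
\Theta_d:=\frac{(1+\sqrt d)^2}{2}
$$
trees of suitable size clusters consistently. Its rate exponent approaches that of histograms as the quorum grows. Evaluating the forest only at the observations is what our proof exploits: it reduces the requirement from $d+1$ trees to about $d/2+\sqrt d$. *(ii)* We prove lower bounds that determine the least number of trees to within two of $\Theta_d$, and exactly for small trees. They also show that the consistency theorem of Hang et al. (2019) is false for every $d\ge2$.

Section 2 fixes the setting. Section 3 recalls the clustering algorithm and gives criteria for its success and failure. Section 4 states and discusses the main results. The proofs are in Section 5, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Density Level Sets and Clusters

Let $d\ge2$, let $\mathcal X=[0,1]^d$, and let $\mu$ be Lebesgue measure. The sample $D=(x_1,\dots,x_n)$ is i.i.d. from a distribution $\mathrm P$ with density $f$. We write $\mathbb P$ for the joint law of data and trees, and "w.h.p." for "with probability tending to one".

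For $A\subset\mathcal X$, put $A^{+\delta}=\{x\in\mathcal X:\operatorname{dist}(x,A)\le\delta\}$ and $A^{-\delta}=\mathcal X\setminus(\mathcal X\setminus A)^{+\delta}$. A *$\tau$-chain* is a finite sequence of points with steps shorter than $\tau$. The *$\tau$-components* of $A$ are the classes of points joined by $\tau$-chains in $A$. The level set $M_\rho$ is the support of $\mu(\,\cdot\cap\{f\ge\rho\})$. We use Steinwart's framework for continuous densities.

**Assumption 2.1.** The density $f$ is continuous and its support lies in $(0,1)^d$. There are $0\le\rho^*<\rho^{**}$ such that the following hold.

1. For $\rho\in[0,\rho^{**}]$, the set $M_\rho$ has one or two components. It has one only if $\rho\le\rho^*$. It has two only if $\rho\ge\rho^*$, and then they can be labelled $A^1_\rho,A^2_\rho$ so that $A^i_\rho\supset A^i_{\rho^{**}}$.
2. There are $\gamma,\delta_{\rm thick}\in(0,1]$ and $c_{\rm thick}\ge1$ with $\sup_{x\in M_\rho}\operatorname{dist}(x,M_\rho^{-\delta})\le c_{\rm thick}\delta^\gamma$ for all $\rho\le\rho^{**}$ and $0<\delta\le\delta_{\rm thick}$.
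3. The boundary of $\{f>\rho^*\}$ has measure zero.

The *clusters* are $A_i^*=\bigcup_{\rho^*<\rho\le\rho^{**}}A^i_\rho$, and we call $A^1_{\rho^{**}},A^2_{\rho^{**}}$ their *cores*. Put $\psi(\delta)=3c_{\rm thick}\delta^\gamma$ and $\tau^*(\varepsilon)=\frac13\operatorname{dist}(A^1_{\rho^*+\varepsilon},A^2_{\rho^*+\varepsilon})$.

### 2.2 Best-scored Trees and Their Aggregation

A *purely random tree* with $p$ splits starts from $\mathcal X$. At each of $p$ steps, it chooses a cell, a direction and a cut position along that side of the cell, all uniformly. Its density estimate on a cell $A$ is $\#\{i:x_i\in A\}/(n\mu(A))$.

Fix $m,k\ge1$ and grow $m$ groups of $k$ candidates, independently of each other and of $D$. One tree is selected from each group. Hang et al. (2019) select by an empirical score, and all our results hold for any selection rule. Let $f_{D,1},\dots,f_{D,m}$ be the selected estimates.

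**Definition 2.1.** An *aggregation rule* is a function $F:[0,\infty)^m\to[0,\infty)$ that is nondecreasing in each argument and satisfies $F(z)\ge\min_s z_s$. Write $z_{(q)}$ for the $q$-th largest entry of $z$. The *vote with quorum $q$* is $F(z)=z_{(q)}$. A rule is *$q$-sensitive* if $F(z)\ge c_Fz_{(q)}$ for some constant $c_F\in(0,1]$.

Every rule is $m$-sensitive. The average is $1$-sensitive, with $c_F=1/m$. As in Hang et al. (2019), level sets are estimated by
$$
L_{D,\rho}=\bigl\{x_i:F\bigl(f_{D,1}(x_i),\dots,f_{D,m}(x_i)\bigr)\ge\rho\bigr\}^{+\sigma}.
$$

## 3 A Generic Clustering Algorithm

We use Algorithm 1 of Hang et al. (2019), started at level zero. It is due to Steinwart (2015) and Steinwart et al. (2017). A $\tau$-component of $L_{D,\rho}$ *survives* if it meets $L_{D,\rho+2\varepsilon}$.

> **Algorithm 1.** Find the first $\rho\in\{0,\varepsilon,2\varepsilon,\dots\}$ at which the number of surviving components differs from one. If at least two components survive at level $\rho+3\varepsilon$, return them together with $\rho_{\rm out}=\rho+3\varepsilon$. Otherwise return $L_{D,0}$ and $\rho_{\rm out}=0$.

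Its analysis rests on the inclusions
$$
M_{\rho+\varepsilon}^{-\delta}\subset L_{D,\rho}\subset M_{\rho-\varepsilon}^{+\delta}\qquad(\rho\ge0).\tag{3.1}
$$

**Theorem 3.1** (Steinwart, 2015, Theorem 2.9; Hang et al., 2019, Theorem 3.2(i)). *Let Assumption 2.1 and (3.1) hold, with $\varepsilon\le\varepsilon^*\le(\rho^{**}-\rho^*)/9$, $\delta\le\delta_{\rm thick}$ and $\psi(\delta)<\tau\le\tau^*(\varepsilon^*)$. Then $\rho_{\rm out}\in[\rho^*+2\varepsilon,\rho^*+\varepsilon^*+5\varepsilon]$. Two sets $B_1,B_2$ are returned, and in a suitable order they satisfy*
$$
\sum_i\mu(B_i\triangle A_i^*)\le2\sum_i\mu\bigl(A_i^*\setminus(A^i_{\rho_{\rm out}+\varepsilon})^{-\delta}\bigr)+\mu\bigl(M^{+\delta}_{\rho_{\rm out}-\varepsilon}\setminus\{f>\rho^*\}\bigr).
$$

**Definition 3.1.** A *tuning* is a deterministic sequence with $p_n\to\infty$ and positive $\varepsilon_n,\sigma_n,\tau_n\to0$. The forest is *consistent for $\mathrm P$* if $\rho_{\rm out}\to\rho^*$ in probability and, w.h.p., the two cores are contained in two different returned sets. It is *consistent* if, with one tuning, this holds for every $\mathrm P$ satisfying Assumption 2.1.

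Suppose that (3.1) holds w.h.p. with $\delta=2\sigma$, and that $\tau>\psi(2\sigma)$. Letting $\varepsilon^*\to0$ slowly in Theorem 3.1 gives
$$
\rho_{\rm out}\to\rho^*,\qquad\sum_i\mu(B_i\triangle A_i^*)\to0\qquad\text{in probability}.\tag{3.2}
$$
Here the sets $(A^i_{\rho_{\rm out}+\varepsilon})^{-\delta}$ exhaust $A_i^*$, and Assumption 2.1(3) handles the last term.

Moreover, (3.2) and the left inclusion in (3.1) imply consistency. By continuity, the cores lie in $L_{D,\rho_{\rm out}}$. Each core is connected, so it lies in one $\tau$-component. It has positive measure, so by (3.2) that component is the corresponding $B_i$.

The next two theorems reduce success and failure to the volumes of random sets that do not depend on the data. Given $v>0$, call a cell *bad* if its diameter exceeds $\sigma$ or its volume is below $v$. Let $H_j$ consist of the points of $\operatorname{supp}f$ that lie in bad cells of at least $j$ of the $mk$ candidates.

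**Theorem 3.2.** *Let Assumption 2.1 hold, $\log p=O(\log n)$, and $n\varepsilon^2\min\{v,\sigma^d\}/\log n\to\infty$. Take $\delta=2\sigma$.*

1. *If $\mu(H_1)/\sigma^d\to0$ in probability, the left inclusion in (3.1) holds w.h.p. for every aggregation rule.*
2. *If $n\mu(H_q)\to0$ in probability, the right inclusion holds w.h.p. for the vote with quorum $q$. If also $m\ge2q-1$, so does the left inclusion.*

Let $Q=[0.49,0.51]^d$. Call a cell *long* if one of its sides contains $[0,3/4]$, and *light* if its volume is at most $1/n$. For $q$ independent purely random trees with $p$ splits, let $S_q$ be the set of points of $Q$ whose $q$ cells are each long or light.

**Theorem 3.3.** *Let $F$ be $q$-sensitive. There are two distributions satisfying Assumption 2.1 with $\gamma=1$, depending only on $d,q,c_F$, with the following property. For every tuning such that*
$$
\limsup_{n\to\infty}\mathbb P\bigl(n\mu(S_q)\ge1\bigr)>0,\tag{3.3}
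$$
*the forest is inconsistent for at least one of them.*

## 4 Main Results

The thresholds are expressed through
$$
\xi_q=\Bigl(\sqrt2-\frac1{\sqrt q}\Bigr)^2,\qquad J(\beta)=\bigl(\sqrt{2\beta}-1\bigr)^2.
$$
Note that $d/q<\xi_q$ if and only if $q>\Theta_d$.

### 4.1 Consistency for Voting Forests

**Theorem 4.1 (Consistency).** *Let $m\ge q$ and $p_n=n^{\xi+o(1)}$ with $0<\xi<\xi_q$. Suppose that $q>d$ or $\xi>d/q$. Then there is $c=c(d,q,\xi)>0$ such that the vote with quorum $q$, tuned with $\varepsilon_n=\sigma_n=p_n^{-c}$ and $\tau_n=1/\log n$, is consistent and satisfies (3.2).*

### 4.2 Lower Bounds and the Number of Trees

**Theorem 4.2 (Inconsistency).** *Let $F$ be $q$-sensitive. Take any tuning, and let $\xi\in[0,\infty]$ be a limit point of $\log p_n/\log n$. The forest is inconsistent in each of the following cases:*

1. *$\xi>\xi_q$;*
2. *$q\le d$ and $\xi<1/2$;*
3. *$q<\frac{d}{d+3}\Theta_d$, whatever the value of $\xi$.*

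For $q>d$, the two theorems identify $\xi_q$ as the exact critical exponent of the vote.

**Corollary 4.3 (Number of Trees).** *Let $d\ge2$.*

1. *The least $m$ for which some aggregation rule and tuning give a consistent forest satisfies*
$$
\Theta_d-2\le\frac{d}{d+3}\Theta_d\le m\le\lfloor\Theta_d\rfloor+1.
$$
2. *Among tunings with $\limsup\log p_n/\log n<1/2$, the least such $m$ is exactly $d+1$.*
3. *The averaged forest is inconsistent for all $m,k$ and all tunings. Conclusion (3.2) also fails for some distribution and tuning that satisfy the hypotheses of Theorem 4.1(i) of Hang et al. (2019).*

### 4.3 Convergence Rates for Estimating the Optimal Level

The clusters have *separation exponent* $\kappa\in(0,\infty)$ if $\tau^*(\varepsilon)\ge c_{\rm sep}\varepsilon^{1/\kappa}$ for some $c_{\rm sep}>0$ and all $\varepsilon\in(0,\rho^{**}-\rho^*]$.

**Theorem 4.4.** *Let Assumption 2.1 hold with separation exponent $\kappa$, and let $m\ge2q-1$. Suppose that $0<a<1/2<b$ satisfy*
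$$
\nu:=db+2\gamma\kappa a<q\min\{J(a),\,dJ(b)\}.
$$
*Choose $p=\lceil n^{d/\nu}\rceil$, $\sigma=n^{-a/\nu}$, $\varepsilon=\sigma^{\gamma\kappa}\log n$ and $\tau=2\psi(2\sigma)$. Then the vote with quorum $q$ satisfies, w.h.p.,*
$$
0<\rho_{\rm out}-\rho^*\le7\,n^{-\frac{\gamma\kappa}{2\gamma\kappa+db/a}}\log n.
$$

### 4.4 Comments and Discussions

The value $\Theta_d$ balances two sources of error. A long cell can import mass from far away. At a given point this has probability about $p^{-1/d}$, so observations escape $q$ simultaneous long cells when $\xi>d/q$. A light cell inflates the estimate through the observation's own mass, and observations escape $q$ of these when $\xi<\xi_q$. The two requirements are compatible exactly when $q>\Theta_d$.

For $\Theta_d<q\le d$, consistency is therefore not monotone in tree size: small trees fail, intermediate ones succeed, and large ones fail again. Points with $q$ long cells need not disappear in the successful range (Lemma 5.4). They merely occupy too little volume to be sampled. For example, in dimension 100 the least number of trees is 59, 60 or 61, whereas small trees require 101.

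In Theorem 4.4 one can take $b/a=1+O(q^{-1/2})$ as $q\to\infty$. The exponent then approaches, without exceeding, the histogram exponent $\gamma\kappa/(2\gamma\kappa+d)$ of Steinwart (2015). For $d=2$, $\gamma\kappa=1$, $m=100$ and $q=50$, the choice $a=0.32$, $b=0.67$ gives an exponent above $0.16$. The exponent stated by Hang et al. (2019) for $d=2$ is below $0.004$. The step that fails in their argument is the bound on the largest cell diameter, quoted from Hang and Wen (2019), which Lemma 5.4 contradicts.

Some cases remain open. We do not close the gap in Corollary 4.3(1) or settle $\xi=\xi_q$ in general. For $\frac d{d+3}\Theta_d\le q\le d$, we do not settle the range $1/2\le\xi\le\min\{d/q,\xi_q\}$. The lower bounds concern fixed $m,k$, deterministic tunings, and rules that see only the $m$ density values. They do not cover methods that inspect cell shapes, or the adaptive splitting used in the experiments of Hang et al. (2019).

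## 5 Proofs

**Proof of Theorem 3.2.** Condition on the candidates. By Bernstein's inequality, the estimate on a cell $A$ of volume at least $v$ differs from $\mathrm P(A)/\mu(A)$ by more than $\varepsilon$ with probability at most
$$
2\exp\bigl(-n\varepsilon^2v/(2\|f\|_\infty+1)\bigr).
$$
There are $mk(p+1)$ cells, so w.h.p. this happens for none of them.

Tile $\mathcal X$ by cubes of diameter at most $\sigma$ and volume of order $\sigma^d$. By a union bound, w.h.p. every tile on which $f\ge\varepsilon$ contains an observation. Under the hypothesis of (1), w.h.p. $H_1$ covers at most half of each tile, so the observation can be found outside $H_1$. Under the hypothesis of (2), w.h.p. no observation lies in $H_q$.

Let $x\in M_{\rho+\varepsilon}^{-2\sigma}$, so that $f\ge\rho+\varepsilon$ within distance $2\sigma$ of $x$. Take the observation just found in the tile of $x$. Each of its cells that is not bad lies within $2\sigma$ of $x$, and hence has estimate at least $\rho$. In (1), this applies to all $m$ cells. In (2) with $m\ge2q-1$, it applies to at least $q$ cells. In both cases $x\in L_{D,\rho}$.

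Conversely, suppose an observation outside $H_q$ receives $q$ votes at level $\rho$. One vote comes from a cell that is not bad. This cell has average density at least $\rho-\varepsilon$, so it meets $M_{\rho-\varepsilon}$. Its diameter is at most $\sigma$, which gives the right inclusion. ∎

**Proof of Theorem 3.3.** We work along a subsequence on which the probability in (3.3) is bounded below.

*Step 1: two densities.* Let $\mathbf 1=(1,\dots,1)$, $o=\mathbf 1/2$, and $\varphi_{z,r}(x)=\min\{1,(2-\|x-z\|_\infty/r)_+\}$. For $h\in(0,1/2)$, define
$$
Zf=\varphi_{o,\,0.24}-(1-h)\varphi_{o,\,0.04}+\varphi_{o-0.2\cdot\mathbf 1,\,0.01}+\varphi_{o+0.2\cdot\mathbf 1,\,0.01},
$$
where the normalising constant satisfies $0.48^d-0.16^d\le Z\le1$. This is a plateau with a central pit and two peaks. Define $f'$ by replacing the last term with $\varphi_{o,\,0.01}$, which moves one peak into the pit.

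Assumption 2.1 holds for $f$ with $(\rho^*,\rho^{**})=(1/Z,\,3/(2Z))$, and for $f'$ with $(h/Z,\,1/(2Z))$. The components of the relevant level sets are cubes or cubical shells of width bounded below, so $\gamma=1$. Put $\rho_1=c_F10^{-d}/(4q)$, and fix $h$ with $h/Z<\rho_1/4$.

*Step 2: the selection rule.* Suppose an event depending on $D$ and on $m$ independent trees has probability $\pi$. Then it holds for all $k^m$ possible selections simultaneously with probability at least $\pi^{k^m}$. Indeed, replace the first tree by $k$ independent copies. Conditioning on everything else and applying Jensen's inequality gives probability at least $\pi^k$. Now repeat for the other trees.

*Step 3: a wrongly accepted observation.* Draw $D$ from $f$, and consider $m$ independent trees without selection. Define $S_q$ from the first $q$ trees. Since $f\ge h$ on $Q$, with probability bounded below one of the first $\lceil n/2\rceil$ observations falls in $S_q$. Condition on the trees and these observations, and take the first one in $S_q$.

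Each of its light cells has estimate at least one. Each of its long cells $A$ has $\mathrm P(A)/\mu(A)\ge10^{-d}$. To see this, note that $f\ge1$ when the long coordinate is in $[0.3,0.4]$ and the other coordinates are in $[0.26,0.74]$. Each of these intervals occupies at least a tenth of the corresponding side of $A$.

Let $N$ count the remaining $\lfloor n/2\rfloor$ observations in $A$. This variable is binomial, so $\mathbb E(1+N)^{-1}\le2/(n\mathrm P(A))$. Markov's inequality gives
$$
\mathbb P\bigl(1+N<n\mathrm P(A)/(4q)\bigr)\le1/(2q).
$$
With conditional probability at least $1/2$, all $q$ estimates are therefore at least $10^{-d}/(4q)$. Thus, with probability bounded below, some observation in $Q$ has aggregate at least $\rho_1$. By Step 2, the same is true for the selected forest.

*Step 4: consistency for $f$ forces a chain.* Assume consistency for $f$, and let $\rho$ be the first multiple of $\varepsilon$ above $\rho_1/2$. W.h.p. $\rho_{\rm out}>1/2$, so exactly one component survives at level $\rho$. The cores and the observation from Step 3 all lie in $L_{D,\rho+2\varepsilon}$. They are therefore joined by a $\tau$-chain in $L_{D,\rho}$.

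Stopping this chain early shows that the following event has probability bounded below:

> $E$: a $\tau$-chain in $L_{D,\rho_1/2}\cap\{\|x-o\|_\infty\le0.1\}$ joins $Q$ to $\{0.09\le\|x-o\|_\infty\le0.1\}$.

A union bound over selections gives the same conclusion for one fixed selection. By Step 2, $E$ holds for all selections simultaneously with probability bounded below.

*Step 5: the chain defeats $f'$.* Generate $D$ as a mixture in which the last peak is one component. Translate the observations from that component by $-0.2\cdot\mathbf 1$. The resulting sample $D'$ is i.i.d. from $f'$.

A cell meeting both the old peak and $U=\{\|x-o\|_\infty\le0.11\}$ has volume at least $0.07^d$. W.h.p. there is no such cell, by Lemma 5.1(1) below with $\theta=2$ and by (5.1). Observations in $U$ are then retained, and their cell counts do not decrease. Since $F$ is monotone, $E$ holds for $D'$ with probability bounded below, whichever trees are selected.

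The chain in $E$ joins the two cores of $f'$. If $\rho_{\rm out}\le\rho_1/2$, they cannot lie in different returned sets. Since $\rho^*<\rho_1/4$ for $f'$, consistency for $f'$ fails. ∎

For the remaining proofs we use the standard embedding in continuous time. Cut every cell at rate one in each direction. The partition just after the $p$-th cut is a purely random tree with $p$ splits. The number of cells at time $u$ is geometric with mean $e^{du}$. Hence the time $T_p$ of the $p$-th cut satisfies
$$
t^-\le T_p\le t^+\quad\text{w.h.p.},\qquad\text{where }t=\frac{\log p}{d},\quad t^\pm=t\pm\sqrt t.\tag{5.1}
$$

In the lemmas, $t$ is an arbitrary time. Let $A_t(x)$ be the cell of $x$. For the one-dimensional process, let $I_t(z)$ be the interval containing $z$, and let $\Lambda_t$ be the mean counting measure of the intervals. The sides of $A_t(x)$ evolve independently, with the laws of $I_t(x_j)$. Also, $\Lambda_t\{I:z\in I\}=1$ for every $z\in[0,1]$. Put $g(\theta)=(1-\theta)/(1+\theta)$.

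**Lemma 5.1.**

1. *The mean counting measure of the cells at time $t$ is $\Lambda_t^{\otimes d}$, and $\int|I|^\theta\,d\Lambda_t=e^{tg(\theta)}$ for $\theta>-1$.*
2. *For $0<a<1/2<b$, uniformly for $x$ in a compact subset of $(0,1)^d$,*
$$
\mathbb P\bigl(\operatorname{diam}A_t(x)>e^{-(a+o(1))t}\bigr)\le e^{-(J(a)+o(1))t},
$$
$$
\mathbb P\bigl(\mu(A_t(x))<e^{-(db+o(1))t}\bigr)\le e^{-(dJ(b)+o(1))t}.
$$

**Proof.** (1) Follow a line of descent chosen by fair coin tosses. Let $A$ be its cell at time $t$, and $N_j$ its number of cuts in direction $j$. The expected sum of a function $\Phi\ge0$ over all cells is $\mathbb E[2^{N_1+\dots+N_d}\Phi(A)]$. The directions are independent, which gives the product form. For $U$ uniform on $[0,1]$, the stated moment equals $\exp(t(2\mathbb EU^\theta-1))=e^{tg(\theta)}$.

(2) For uniformly distributed $z$ and $\theta>-2$, part (1) gives $\mathbb E|I_t(z)|^\theta=e^{-t\theta/(\theta+2)}$. Now fix $z\in[r_0,1-r_0]$. After the first cut, its interval has length at least $r_0$, and its relative position in that interval has density at most $1/r_0$. Conditioning on the time of this cut gives
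$$
\mathbb E|I_t(z)|^\theta\le e^{-t}+C\int_0^te^{-u}e^{-(t-u)\theta/(\theta+2)}\,du\le C'e^{-t\theta/(\theta+2)}.
$$
Apply Markov's inequality to each side with $\theta=\sqrt{2/a}-2$, and to the product of the sides with $\theta=\sqrt{2/b}-2$. ∎

**Lemma 5.2.** *Take $r\ge1$ independent trees and directions $i_1,\dots,i_r$. Let $G$ consist of the points whose cell in tree $s$ at time $t$ has length at least $\delta$ in direction $i_s$, for every $s$. For $\lambda\in(0,1]$ and $\theta>0$,*
$$
\mathbb E\mu(G)^\lambda\le r^d\delta^{-r\theta}\exp\bigl(t(d\,g(\lambda)+r\,g(\theta))\bigr).
$$

**Proof.** Write $A_{s,j}$ for side $j$ of a cell $A_s$ of tree $s$. By subadditivity,
$$
\mu(G)^\lambda\le\delta^{-r\theta}\sum_{A_1,\dots,A_r}\mu\Bigl(\bigcap_sA_s\Bigr)^\lambda\prod_s|A_{s,i_s}|^\theta.
$$
By Lemma 5.1(1), the expectation factorises over directions. In one direction, choosing the interval with the largest left endpoint gives
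$$
\Bigl|\bigcap_sI_s\Bigr|^\lambda\le\sum_{l=1}^r|I_l|^\lambda\prod_{s\ne l}\mathbf 1\{\min I_l\in I_s\}.
$$
Integrate first over $I_s$ for $s\ne l$. This contributes at most $e^{tg(\theta)}$ if $I_s$ carries the weight $|I_s|^\theta$, and one otherwise. The integral over $I_l$ is $e^{tg(\lambda)}$ without that weight. With it, the integral is at most $e^{tg(\theta)}\le e^{t(g(\theta)+g(\lambda))}$. Multiplying over directions proves the bound. ∎

**Proof of Theorem 4.1.** Put $\nu=d/\xi$ and $w=dJ(\nu/d)$, so that $n=e^{(\nu+o(1))t}$. The condition $\xi<\xi_q$ gives $\nu>d/2$ and $qw>\nu$.

For small $a>0$, take $\varepsilon=\sigma=e^{-at}$ and $v=e^{-(\nu-3a)t}$. The standing conditions of Theorem 3.2 then hold, and eventually $\tau>\psi(2\sigma)$. By (5.1), we may enlarge the sets $H_j$ by testing diameters at time $t^-$ and volumes at time $t^+$.

Fix a small $\eta>0$. If $a$ is small enough, Lemma 5.1(2) bounds the probabilities of failing these tests at a point of $\operatorname{supp}f$ by $e^{-(1-\eta)t}$ and $e^{-(w-\eta)t}$. By independence,
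$$
\mathbb E\mu(H_j)\le Ce^{-j(\min\{1,w\}-\eta)t}.
$$
Thus $\mu(H_1)/\sigma^d\to0$ in probability. If $\xi>d/q$ or $w\le1$, then $q\min\{1,w\}>\nu$, so also $n\mu(H_q)\to0$.

It remains to treat $q>d$ and $w>1$. The set $H_q$ is covered by boundedly many sets of the following form: $r$ specified candidates have a side of length at least $\sigma/\sqrt d$ in specified directions, and $q-r$ others fail the volume test. Let $G$ be the set defined by the first $r$ conditions.

Apply Lemma 5.2 with $\lambda=1/w$, choosing $\theta$ large and then $a$ small. Since $g(\theta)\to-1$ as $\theta\to\infty$, Markov's inequality gives, w.h.p.,
$$
\mu(G)\le\exp\bigl(-tw(r-d\,g(1/w)-\eta)\bigr).
$$
This is trivially true for $r=0$ as well. Condition on these $r$ trees and apply Markov's inequality to the remaining ones. We obtain, w.h.p.,
$$
\mu(H_q)\le\exp\bigl(-t\,[\,w(q-d\,g(1/w))-(w+q+1)\eta\,]\bigr).
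$$
Since $q\ge d+1$ and $w>1$,
$$
w\bigl(q-d\,g(1/w)\bigr)\ge w+\frac{2dw}{w+1}>w+d\ge\frac{(\sqrt w+\sqrt d)^2}{2}=\nu.
$$
Hence $n\mu(H_q)\to0$ for small $\eta$. Theorem 3.2 now gives (3.1) w.h.p., and the discussion after Definition 3.1 completes the proof. ∎

The lower bounds require exceptional cells of different trees to overlap. We use the exponential change of measure from branching random walks (see Lyons, 1997) and the second moment method for intersections of random fractals (see Peres, 1996).

**Lemma 5.3.** *Take $q$ independent trees. Let $\beta_{sj},\pi_{sj}\ge0$ satisfy*
$$
\sum_s\pi_{sj}\le1\quad(j\le d),\qquad C_s:=\sum_jJ(\beta_{sj})<\sum_j\pi_{sj}\beta_{sj}\quad(s\le q).
$$
*For every small $\eta>0$ there are $c,K>0$ such that, for every $t$, the following holds with probability at least $c$. There is a subset of $Q$ of measure at least $c\exp(-t(\sum_sC_s+q\eta))$ on which, for all $s,j$, side $j$ of the cell in tree $s$ has length at most $Ke^{-(\beta_{sj}-\eta)t}$, and equals $[0,1]$ if $\beta_{sj}=0$.*

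**Proof.** *One direction.* Fix $z\in[0.49,0.51]$. Let $\ell_u^-,\ell_u^+$ be its distances to the endpoints of $I_u(z)$. A cut selects one of these distances with probability proportional to its size, and multiplies it by an independent uniform variable $U$. The product $\Pi_u=\ell_u^-\ell_u^+$, whose mean also appears in Arlot and Genuer (2014), is therefore multiplied by $U$ at every cut.

For $\beta>0$ and $\theta=\sqrt{2/\beta}-2$, it follows that
$$
R_u=(\Pi_u/\Pi_0)^{\theta/2}e^{u\theta/(\theta+2)}
$$
is a martingale of mean one. Under the measure with density process $R$, cuts occur at rate $2/(\theta+2)$, and $V=-\log U$ is exponential with mean $2/(\theta+2)$. The rule for selecting a side is unchanged. Under this measure, almost surely,
$$
u^{-1}\log\Pi_u\to-2\beta,\qquad u^{-1}\log R_u\to J(\beta).
$$

To pass to lengths, put $\Gamma=|\log(\ell^-/\ell^+)|$, so that $|I|\le2\sqrt\Pi\,e^{\Gamma/2}$. A cut selects the smaller distance with probability at most $e^{-\Gamma}$. For small $\alpha>0$, the value $\Gamma'$ after the cut therefore satisfies
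$$
\mathbb E[e^{\alpha\Gamma'}\mid\Gamma]\le e^{\alpha\Gamma}\,\mathbb Ee^{-\alpha V}+2\,\mathbb Ee^{\alpha V}.
$$
Hence $\mathbb Ee^{\alpha\Gamma}$ stays bounded along the sequence of cuts, uniformly in $z$. Markov's inequality and a union bound over cuts give $\Gamma_u=o(u)$, and so $u^{-1}\log|I_u(z)|\to-\beta$. All these estimates are uniform in $z$.

For $\beta=0$, use instead $R_u=e^u\mathbf 1\{\text{no cut by time }u\}$.

*First moment.* Let $R_{s,u}(x)$ be the product of these martingales over the sides of the cell of $x$ in tree $s$, with parameters $\beta_{sj}$. Let $W_s(x)$ equal $R_{s,t}(x)$ if, for all $u\le t$ and all $j$,
$$
R_{s,u}(x)\le Ke^{(C_s+\eta)u},\qquad|\text{side }j\text{ at time }u|\le Ke^{-(\beta_{sj}-\eta)u},\tag{5.2}
$$
and let it be zero otherwise. The change of measure shows that, for a large enough $K\ge1$, we have $\mathbb EW_s(x)\ge1/2$ for all $x\in Q$ and all $t$.

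*Second moment.* For small $\eta$ there is $\lambda\in(0,1)$ such that $C_s+\eta\le\lambda\sum_j\pi_{sj}(\beta_{sj}-\eta)$ for every $s$. Let $\zeta$ be the time at which tree $s$ separates $x$ and $y$, capped at $t$. If (5.2) holds for $x$ up to time $\zeta$, then $|x_j-y_j|\le Ke^{-(\beta_{sj}-\eta)\zeta}$ for every $j$. Consequently
$$
R_{s,\zeta}(x)\le K\prod_j\bigl(K/|x_j-y_j|\bigr)^{\lambda\pi_{sj}}.
$$
After separation the two cells evolve independently, and $\mathbb ER_{s,\zeta}(y)=1$. The right side therefore also bounds $\mathbb E[W_s(x)W_s(y)]$.

For $Y=\int_Q\prod_sW_s(x)\,dx$, we conclude that
$$
\mathbb EY\ge2^{-q}\mu(Q),\qquad\mathbb EY^2\le K^{q+d}\iint_{Q^2}\prod_j|x_j-y_j|^{-\lambda}\,dx\,dy<\infty,
$$
uniformly in $t$. By the Paley–Zygmund inequality, $Y$ exceeds a positive constant with probability bounded below. Its integrand is at most $K^q\exp(t(\sum_sC_s+q\eta))$, so the set where the integrand is positive has the required measure and properties. ∎

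The case of $d$ long cells is critical and lies outside Lemma 5.3. We reach it by tolerating cuts very close to the end of a side. The use of small steps at criticality goes back to Bramson (1978).

**Lemma 5.4.** *Take $d$ independent trees and $\eta>0$. There is $c>0$ such that, for all large $t$, with probability at least $c$ the points of $Q$ whose $d$ cells at time $t$ are all long form a set of measure at least $ce^{-(2+\eta)dt}$.*

**Proof.** For tree $s$, put $j=s$ and let $i$ be the next direction cyclically. The *track* of $x$ is the line of descent that takes the lower child at cuts in direction $i$, and follows the coordinate of $x$ at all other cuts. The track stays *alive* as long as each of its cuts in direction $i$, made at a time $u$, removes at most a fraction $2/(u+16)$ of that side.

The probability of being alive at time $u$ is $e^{-u}\chi(u)$, where $\chi(u)=(1+u/16)^2$. Let $I$ be side $j$ of the track at time $t$, and put
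$$
W_s(x)=\frac{\mathbf 1\{\text{alive at }t\}}{\chi(t)\,|I|}.
$$
Let $W_s'(x)=W_s(x)$ if the removed fractions sum to at most $1/4$ and $|I|\ge e^{-(2+\eta)t}$. Let $W_s'(x)=0$ otherwise. If $x\in Q$ and $W_s'(x)>0$, then the track is the actual cell of $x$, and this cell is long.

*First moment.* Given that the track is alive, the expected sum of the removed fractions is at most $\int_0^\infty2(u+16)^{-2}du=1/8$. The first restriction therefore has conditional probability at least $1/2$, independently of $I$.

The measure $e^{-t}\Lambda_t$ has mass one. For $t\ge1$, it gives the event $\{I\subset[0.49,0.51]\}$ mass at least
$$
c_1=e^{-1}\Lambda_1\{I\subset[0.49,0.51]\}>0.
$$
By Lemma 5.1(1), it gives $\{|I|<e^{-(2+\eta)t}\}$ mass at most $\exp(-t\theta[2+\eta-2/(1-\theta)])$. This tends to zero for small $\theta>0$. Thus, for large $t$,
$$
\int_{0.49}^{0.51}\mathbb EW_s'(x)\,dx_j\ge c_1/4.
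$$
Since $\mathbb EW'_s(x)$ depends only on $x_s$, the variable $Y=\int_Q\prod_sW_s'(x)\,dx$ has $\mathbb EY\ge(c_1/4)^d$.

*Second moment.* Let $\omega_u(I,z)$ be the conditional mean of $W_s(x)$, with $x_j=z$, given that the track is alive at time $u$ and has side $j$ equal to $I$. Set it to zero for $z\notin I$. An interval has on average $e^{t-u}$ descendants at time $t$, so
$$
\int_0^1\omega_u(I,z)\,dz=\frac1{\chi(t)}\cdot\frac{e^{-(t-u)}\chi(t)}{\chi(u)}\cdot e^{t-u}=\frac1{\chi(u)}.
$$

Let $z=x_j$ and $z'=y_j$. The probability that the tracks of $x$ and $y$ are together and alive at time $u$, with side $j$ in $dI$, is at most $\widetilde\Lambda_u(dI):=e^{-u}\chi(u)\Lambda_u(dI)$. This measure has mass $\chi(u)$.

The tracks may stay together until time $t$. They may part in one of the $d-2$ directions other than $i,j$. Or they may part at a cut in direction $j$, which divides $I$ into random pieces $I',I''$. After parting they are independent. Hence $\mathbb E[W_s(x)W_s(y)]\le\mathcal K(z,z')$, where
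$$
\begin{aligned}
\mathcal K(z,z')={}&\int\omega_t(I,z)\omega_t(I,z')\,\widetilde\Lambda_t(dI)\\
&+(d-2)\int_0^t\!\!\int\omega_u(I,z)\omega_u(I,z')\,\widetilde\Lambda_u(dI)\,du\\
&+\int_0^t\!\!\int\mathbb E\bigl[\omega_u(I',z)\omega_u(I'',z')+\omega_u(I'',z)\omega_u(I',z')\bigr]\widetilde\Lambda_u(dI)\,du.
\end{aligned}
$$
Integrating over $z,z'$ gives
$$
\iint\mathcal K\le\frac1{\chi(t)}+d\int_0^\infty\frac{du}{\chi(u)}\le1+16d.
$$
Different trees use different coordinates $j$, so $\mathbb EY^2\le(1+16d)^d$. The Paley–Zygmund inequality and the bound $\prod_sW_s'\le e^{(2+\eta)dt}$ finish the proof. ∎

**Proof of Theorem 4.2.** Pass to a subsequence on which $(\log n)/t\to\nu=d/\xi\in[0,\infty]$. By Theorem 3.3, it suffices to verify (3.3). By (5.1), we may look for light cells at time $t^-$ and for long cells at time $t^+$.

(1) If $\nu<d/2$, apply the diameter bound of Lemma 5.1(2) with $\nu/d<a<1/2$. Uniformly over $x\in Q$, all $q$ cells of $x$ are light w.h.p. Thus $\mu(S_q)\to\mu(Q)$ in probability.

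If $\nu\ge d/2$, the condition $\xi>\xi_q$ reads $qdJ(\nu/d)<\nu$. Choose $\beta$ slightly larger than $\nu/d$, so that
$$
qdJ(\beta)<\nu<d\beta.
$$
Apply Lemma 5.3 with $\beta_{sj}=\beta$, $\pi_{sj}=1/q$ and small $\eta$. The second inequality makes all the cells light. The first makes $n$ times the measure of the resulting set tend to infinity.

(2) Here $\nu>2d$. Apply Lemma 5.4 with $(2+\eta)d<\nu$, and discard $d-q$ of the trees.

(3) Since $\xi_1<1/2$, the case $q=1$ follows from (1) and (2). Let $q\ge2$, in which case the hypothesis forces $d\ge4$. By (1), we may assume $\xi\le\xi_q$. As $q<\Theta_d$, we have $\xi_q<d/\Theta_d$, and so $\nu>\Theta_d$.

Put $\ell=\min\{2,d/q\}$, and let $\pi_{sj}$ be the length of $[(s-1)\ell,s\ell]\cap[j-1,j]$. Then $\sum_s\pi_{sj}\le1$ and $\sum_j\pi_{sj}=\ell$. For each $s$, at most three of the $\pi_{sj}$ are positive.

Set $\beta_{sj}=\Theta_d/d$ in those directions, $\beta_{sj}=0$ in one further direction, and $\beta_{sj}=1/2$ in the rest. Since $J(\Theta_d/d)=1/d$,
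$$
C_s\le1+\frac3d<\frac{\ell\,\Theta_d}{d}=\sum_j\pi_{sj}\beta_{sj}.
$$
For $\ell=d/q$, the strict inequality is the hypothesis. For $\ell=2$, it follows from $2\Theta_d/d=1+2/\sqrt d+1/d$.

Lemma 5.3 now gives a set on which all $q$ cells are long. Since $\sum_sC_s\le q(1+3/d)<\Theta_d<\nu$, its measure times $n$ tends to infinity for small $\eta$. ∎

**Proof of Corollary 4.3.** Every rule is $m$-sensitive, so Theorem 4.2 gives the lower bounds in (1) and (2). The inequality $(1+\sqrt d)^2\le\frac43(d+3)$ gives $\frac d{d+3}\Theta_d\ge\Theta_d-2$.

For the upper bounds, apply Theorem 4.1 with $m=q$. In (1), take $q=\lfloor\Theta_d\rfloor+1$ and $\xi\in(d/q,\xi_q)$. In (2), take $q=d+1$ and any $\xi\in(0,1/2)$, noting that $\xi_q>1/2$ for $q\ge3$.

The average is $1$-sensitive, and for $q=1$ the first two cases of Theorem 4.2 cover every $\xi$. This proves the first claim of (3).

For the second claim, take $p=\lceil n^{1/10}\rceil$, $\varepsilon=\sigma=1/\log n$ and $\tau=1/\log\log n$. These satisfy the conditions of Hang et al. (2019), namely
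$$
n\varepsilon^2p^{-8.66}/\log n\to\infty,\qquad\sigma p^{0.22/(4d)}\to\infty,\qquad\psi(2\sigma)\le\tau,
$$
together with their lower bound of order $1/n$ on $\varepsilon$. With $v=n^{-1/2}$, Lemma 5.1(2) shows that $\mu(H_1)$ is polynomially small w.h.p. By Theorem 3.2(1), the left inclusion in (3.1) holds w.h.p.

If (3.2) held for both distributions of Theorem 3.3, the forest would therefore be consistent for both, a contradiction. The argument is unaffected by rescaling the cube or by taking tubes inside $\operatorname{supp}f$, as in their conventions. ∎

**Proof of Theorem 4.4.** Take $v=n^{-db/\nu}\le\sigma^d$, so that $n\varepsilon^2v=(\log n)^2$. Enlarge $H_q$ using $t^\pm$ as before. Lemma 5.1(2) gives
$$
n\,\mathbb E\mu(H_q)\le\exp\bigl(t[\nu-q\min\{J(a),dJ(b)\}+o(1)]\bigr)\to0.
$$
By Theorem 3.2(2), the inclusions (3.1) hold w.h.p. Theorem 3.1 with $\varepsilon^*=\varepsilon+(\tau/c_{\rm sep})^\kappa$ then yields
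$$
0<\rho_{\rm out}-\rho^*\le6\varepsilon+O(\sigma^{\gamma\kappa})\le7\varepsilon
$$
for large $n$. ∎

## 6 Conclusion

A clustering forest of purely random trees needs $d/2+\sqrt d+O(1)$ trees, and exactly $d+1$ if the trees have polynomially fewer than $\sqrt n$ splits. Voting attains these numbers, while no fixed number of trees suffices for averaging. Scoring a fixed number of candidates changes none of the bounds. It remains to determine the bounded term, and the smallest workable tree size when the quorum is at most $d$.
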